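# Optimal complexity of first order schemes for smooth functions with a convex β-th power, β ⩾ 1

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, the dimension-free complexity of randomized first order minimization for functions $F$ with Lipschitz gradient such that $(F-\min F)^\beta$ is convex, $\beta\geqslant1$. At relative accuracy $1/\kappa\leqslant 1$ it is $\min\{\kappa,(\beta\kappa)^{3/5},\beta\sqrt\kappa\}$. The middle term is reached by a new randomized scheme. The examples also show that, at large times, no nonnegative friction improves the order of the factor $\beta^2$ in the worst-case bound of Aujol and Dossal for the Nesterov ODE.

**Keywords** oracle complexity, lower bounds, non convex optimization, ODE

## 1 Introduction

Let $F$ be a differentiable function on $\mathbb R^d$ with a minimizer $x^*$, and set $W=F-F(x^*)$. Consider the equation

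$$\ddot x(t)+\frac bt\dot x(t)+\nabla F(x(t))=0,\tag{1}$$

which Su, Boyd and Candès [14] derived from Nesterov's accelerated method [12]. Aujol and Dossal [3] analysed (1) when $W^\beta$ is convex, a hypothesis that allows non convex functions if $\beta>1$. For $b=2\beta+1$, their Proposition 1 shows that $t^2W(x)+\frac12\|2\beta(x-x^*)+t\dot x\|^2$ is non increasing. A solution with $x(0)=\dot x(0)=0$ therefore satisfies

$$W(x(t))\leqslant\frac{2\beta^2\|x^*\|^2}{t^2}.\tag{2}$$

The power of $t$ obtained for other values of $b$ is studied in [2, 3, 4]. We ask whether the factor $\beta^2$ is necessary, for (1) or for any first order scheme.

Suppose that $\nabla F$ is $L$-Lipschitz and $\|x^*\|\leqslant R$, and put $\kappa=LR^2/\varepsilon$. With time step $1/\sqrt L$, the bound (2) corresponds to about $\beta\sqrt\kappa$ steps to reach $W\leqslant\varepsilon$. Its proof uses only the inequality $W(x)\leqslant\beta\langle\nabla F(x),x-x^*\rangle$, now called quasar-convexity. Under that inequality, the count $\beta\sqrt\kappa$ was reached with subspace minimizations by Guminov and Gasnikov [6], up to a logarithm by Hinder, Sidford and Sohoni [10], and with randomization by Wang and Wibisono [15]. It is proved in [10] that deterministic methods cannot do better on quasar-convex functions.

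This lower bound does not transfer to the smaller class of [3]. The sublevel sets are then convex, so Nesterov's normalized gradient method [13] needs only $O(\kappa)$ steps for every $\beta$, as shown by Hazan, Levy and Shalev-Shwartz [9]. To our knowledge, the best available bounds for this class were thus $\min\{\kappa,\beta\sqrt\kappa\}$ from above and the convex bound $\sqrt\kappa$ from below [11].

We show that neither is sharp in general. In unrestricted dimension, the randomized complexity has order

$$\Phi(\beta,\kappa):=\min\left\{\kappa,\ (\beta\kappa)^{3/5},\ \beta\sqrt\kappa\right\}.\tag{3}$$

The dependence on $\beta$ suggested by (2) is therefore optimal when $\kappa\geqslant\beta^4$. When $\beta^{3/2}\ll\kappa\ll\beta^4$, a new scheme beats both known upper bounds.

Section 2 states and discusses the result. Section 3 proves the upper bounds and Section 4 constructs the examples. Section 5 applies these examples to the ODE. Technical lemmas are proved in the appendix.

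## 2 Complexity for $\beta\geqslant1$

Let $\mathcal F_\beta(L,R)$ be the set of functions $F:\mathbb R^d\to\mathbb R$, in any finite dimension, such that $\nabla F$ is $L$-Lipschitz, $F$ has a minimizer of norm at most $R$, and $W^\beta$ is convex.

A *method* knows $d,\beta,L,R,\varepsilon$. It queries points $x$ and receives $(F(x),\nabla F(x))$. Each query is an arbitrary measurable function of the previous answers and of a random seed. The method *succeeds* if some query satisfies $W(x)\leqslant\varepsilon$.

Let $\mathcal N(\beta,\kappa)$ be the least $N$ such that, in every dimension, some method with at most $N$ queries succeeds with probability at least $1/2$ on each $F\in\mathcal F_\beta(L,R)$. The rescaling $x\mapsto F(sx)/(Ls^2)$ shows that this number depends only on $\beta$ and $\kappa=LR^2/\varepsilon$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following holds on $\mathcal F_\beta(L,R)$ for all $\beta\geqslant1$ and $\kappa\geqslant1$.*

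1. *A deterministic method succeeds within $C_0\kappa$ queries.*
2. *A deterministic method succeeds within $C_0\beta\sqrt\kappa$ queries.*
3. *A randomized method succeeds with probability at least $1/2$ within $C_0(\beta\kappa)^{3/5}$ queries.*
4. *Conversely, $\mathcal N(\beta,\kappa)\geqslant c_0\Phi(\beta,\kappa)$.*

Some remarks on this statement:

- The main contributions are points 3 and 4. Point 1 is [9, Theorem 4.2]. Point 2 removes, for the present class, the logarithm in the deterministic bound of [10].
- The methods do not need the value $\min F$. The lower bound holds even if this value is known.
- At $\kappa=\beta^2$ both earlier upper bounds have order $\beta^2$, whereas the complexity has order $\beta^{9/5}$.
- As usual in oracle complexity, the hard function and its dimension depend on $\beta$ and $\kappa$.
- The theorem also gives the deterministic complexity when $\kappa\leqslant\beta^{3/2}$ or $\kappa\geqslant\beta^4$. Between these values, we do not know whether the single random choice made in point 3 can be avoided.

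Comparing the three terms of (3) gives the following form of the result.

**Corollary 1.** *For $\beta\geqslant1$, up to absolute constants,*

$$\mathcal N(\beta,\kappa)\asymp\begin{cases}\kappa&\text{if }1\leqslant\kappa\leqslant\beta^{3/2},\\(\beta\kappa)^{3/5}&\text{if }\beta^{3/2}\leqslant\kappa\leqslant\beta^4,\\ \beta\sqrt\kappa&\text{if }\kappa\geqslant\beta^4.\end{cases}$$

In terms of the number $N$ of queries, the optimal accuracy has order $LR^2\min\{N^{-1},\beta N^{-5/3},\beta^2N^{-2}\}$.

## 3 Proof of the upper bounds of Theorem 1

### 3.1 Preliminary material and proof of points 1 and 2

**Notations** In this section we rescale so that $L=1$, $\varepsilon=\beta$ and $R^2=\beta\kappa$. We use the standard inequalities

$$F(y)\leqslant F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|y-x\|^2,\qquad\|\nabla F(x)\|^2\leqslant2W(x).\tag{4}$$

Each method stops when its budget is spent or when an operation is undefined. In the proofs we suppose that all queries so far satisfy $W>\beta$. We check that the operations are then defined, and we bound their number.

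**Lemma 1.** *Suppose that $W(x)>0$ and let $g=\nabla F(x)$. Then $g\neq0$, and $\langle g,x-y\rangle\geqslant0$ whenever $F(y)\leqslant F(x)$. If $W(x)\geqslant\beta$, then for every $y$*

$$\langle g,x-y\rangle\geqslant1-e^{F(y)-F(x)}.\tag{5}$$

*Proof.* Put $s=\beta/W(x)$ and $\delta=F(x)-F(y)$. The convexity of $W^\beta$ gives

$$\langle g,x-y\rangle\geqslant\frac1s\Big(1-\big(1-\delta/W(x)\big)^\beta\Big)\geqslant\frac{1-e^{-s\delta}}s.$$

The first two claims follow, taking $y=x^*$ to see that $g\neq0$. If $s\leqslant1$, then $e^{-s\delta}\leqslant1-s+se^{-\delta}$, which gives (5). □

The next lemma is the classical analysis of the normalized gradient method [13, 9].

**Lemma 2.** *Let $\eta>0$ and $M=\lceil R^2/\eta^2\rceil$. Set $x_0=0$ and $x_{i+1}=x_i-\eta u_i$, where $u_i=\nabla F(x_i)/\|\nabla F(x_i)\|$. Suppose that none of $x_0,\dots,x_{M-1}$ is a minimizer, and put $\omega_i=\langle u_i,x_i-x^*\rangle$. Then, for $i<M$,*

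$$\omega_i\geqslant0,\qquad W(x_i)\leqslant\frac{\omega_i^2}2,\qquad\|x_i-x^*\|^2\leqslant2R^2,\qquad\frac1M\sum_{j<M}\omega_j\leqslant\eta.$$

*Proof.* Lemma 1 gives $\omega_i\geqslant0$. The point $x^*+\omega_iu_i$ lies in $x_i+u_i^\perp$, so the convexity of $W^\beta$ and (4) give $W(x_i)\leqslant W(x^*+\omega_iu_i)\leqslant\omega_i^2/2$. The last two claims follow by summing the identity $\|x_{i+1}-x^*\|^2=\|x_i-x^*\|^2-2\eta\omega_i+\eta^2$. □

**Proof of point 1 of Theorem 1** Take $\eta=\sqrt{2\beta}$ in Lemma 2. The method succeeds within $\lceil\kappa/2\rceil$ queries. □

In the other two methods, each iteration either lowers $F$ or improves the localization of $x^*$. This alternative is the idea behind linear coupling [1]. The following lemma implements it without a line search.

**Lemma 3.** *Let $m\geqslant1$, let $\|\nabla F(y)\|\leqslant m$, and let $z$ be any point. Put*

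$$x=\frac{m^2y+z}{m^2+1},\qquad g=\nabla F(x),\qquad\delta=F(x)-F(y),$$

*and suppose that $W(x)\geqslant\beta$.*

1. *If $\delta>1$, then $\langle g,z-x\rangle\geqslant m\|g\|/2$.*
2. *If $s-T\leqslant\delta\leqslant1$, with $s\geqslant0$ and $0\leqslant T\leqslant1$, then $\langle g,z-x\rangle\geqslant m^2(s/2-2T)$.*

*Proof.* We have $z-x=m^2(x-y)$. In the first case, (4) gives $F\big(y+\frac g{2m\|g\|}\big)\leqslant F(y)+\frac12+\frac18\leqslant F(x)$. Hence $\langle g,x-y\rangle\geqslant\|g\|/(2m)$ by Lemma 1. In the second case $|\delta|\leqslant1$, so (5) gives $\langle g,x-y\rangle\geqslant\min\{\delta/2,2\delta\}\geqslant s/2-2T$. □

**Proof of point 2 of Theorem 1** Suppose first that $\kappa\geqslant16\beta^2$ and that a point $y$ with $W(y)\leqslant2\varepsilon=2\beta$ has been queried. Put $m=\kappa^{1/4}$, $T=1/(8m^2)$ and $z=0$. At each iteration, compute $x,g,\delta$ as in Lemma 3.

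- If $\delta\leqslant\|g\|^2/2-T$, replace $y$ by $x-g$ and query it.
- Otherwise replace $z$ by $z-\frac m2\frac g{\|g\|}$.

A step of the first kind lowers $F(y)$ by at least $T$, so there are at most $16\beta\sqrt\kappa$ of them. In particular $\|\nabla F(y)\|^2\leqslant4\beta\leqslant m^2$ throughout.

In a step of the second kind, (5) gives $\langle g,x-x^*\rangle\geqslant1/2$. Lemma 3 then yields

$$\langle g,z-x^*\rangle\geqslant\min\Big\{\frac{m\|g\|}2,\frac{1+m^2\|g\|^2}4\Big\}=\frac{m\|g\|}2.$$

Thus $\|z-x^*\|^2$ drops by at least $m^2/4$, which can happen at most $4\beta\sqrt\kappa$ times. Passing from accuracy $2\varepsilon$ to $\varepsilon$ therefore costs $O(\beta\sqrt\kappa)$ queries.

In general, let $J\geqslant0$ be the least integer such that $2^{-J}\kappa<16\beta^2$. The normalized gradient method reaches accuracy $2^J\varepsilon$ within $\lceil2^{-J}\kappa/2\rceil\leqslant\lceil2\beta\sqrt\kappa\rceil$ queries. We then halve the accuracy $J$ times, rescaling each time. The costs $O(\beta\sqrt{2^{-j}\kappa})$, $0\leqslant j<J$, sum to $O(\beta\sqrt\kappa)$. □

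### 3.2 Proof of point 3

The method first picks a direction in which the current sublevel set extends only slightly beyond $x^*$. It then keeps its queries in a slowly growing ball, centred far away in that direction. A large decrease of $F$ during a small growth of the ball forces large gradients. The ball constraint turns these gradients into still larger decreases.

**Notations** Put $m=(\beta\kappa)^{1/5}$, so that $R^2=m^5$. We must use $O(m^3)$ queries. If $m<16$, point 1 suffices, so we suppose that $m\geqslant16$.

Run the method of Lemma 2 with $\eta=m/4$, which costs $M=\lceil16m^3\rceil$ queries. Draw $i$ uniformly in $\{0,\dots,M-1\}$ and set

$$\bar x=x_i,\qquad c=\bar x+m^4u_i.$$

By Markov's inequality, $\omega_i\leqslant m/2$ with probability at least $1/2$. We work on this event from now on. Lemma 2 gives

$$W(\bar x)\leqslant\frac{m^2}8,\qquad\|x^*-c\|^2=m^8+2m^4\omega_i+\|\bar x-x^*\|^2\leqslant m^8+3m^5.\tag{6}$$

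For $z\neq c$ let $H(z)=\{x':\langle x'-z,z-c\rangle\geqslant0\}$. Note that

$$\|x'-z\|^2\leqslant\|x'-c\|^2-\|z-c\|^2\qquad\text{for }x'\in H(z).\tag{7}$$

**The scheme** Start from $y=z=\bar x$. At each iteration set

$$r=\|z-c\|,\qquad n=\frac{z-c}r,\qquad x=\frac{m^2y+z+n}{m^2+1},$$

and query $x$. Let $g=\nabla F(x)$, let $y^+$ be the projection of $x-g$ onto the closed ball $B(c,r+1)$, and put

$$\delta=F(x)-F(y),\qquad p=x-y^+,\qquad T=\frac{1+\|g\|}{8m^2}.$$

- *Descent step.* If $\delta\leqslant\min\{1,\|p\|^2/2-T\}$, replace $y$ by $y^+$ and query it.
- *Cutting step.* Otherwise replace $z$ by the projection $z^+$ of $c$ onto
$$P=H(\bar x)\cap H(z)\cap\{x':\langle g,x-x'\rangle\geqslant1/2\}.$$

The cutting step follows Haugazeau's projection method [8].

**Lemma 4.** *Until it succeeds, the scheme is well defined, $r$ is non decreasing, and each descent step lowers $F(y)$ by at least $T$. At every iteration,*

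$$\{F\leqslant F(y)-1\}\subset H(z),\qquad m^8\leqslant r^2\leqslant m^8+3m^5,\tag{8}$$

$$\|x-c\|\leqslant r+1,\qquad\|x-z\|\leqslant4m^{5/2},\qquad\|\nabla F(y)\|\leqslant m.\tag{9}$$

*If $\delta\leqslant1$, then also $\|p\|\leqslant\|g\|\leqslant m$ and $T\leqslant1/4$.*

This is an induction, carried out in the appendix. We now count the two kinds of steps.

**Proposition 1.** *There are at most $48m^3$ cutting steps before success.*

*Proof.* By (8), it suffices to show that each cutting step raises $r^2$ by at least $m^2/16$. Let $\zeta=z^+-z$. The increase is $2r\langle n,\zeta\rangle+\|\zeta\|^2$, and $\langle n,\zeta\rangle\geqslant0$ because $z^+\in H(z)$. Suppose that the increase is smaller than $m^2/16$. Then

$$\langle n,\zeta\rangle\leqslant\frac1{12},\qquad\|n-\zeta\|\leqslant1+\frac m4\leqslant\frac m3.\tag{10}$$

Since $z^+\in P$, we have

$$\langle g,n-\zeta\rangle\geqslant\langle g,z+n-x\rangle+\frac12.$$

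We apply Lemma 3 with $z+n$ in place of $z$. If $\delta>1$, it gives $\langle g,n-\zeta\rangle>m\|g\|/2$, contradicting (10). Hence $\|p\|^2/2-T<\delta\leqslant1$, and Lemma 3 gives

$$\langle g,n-\zeta\rangle\geqslant\frac{1+m^2\|p\|^2-\|g\|}4.\tag{11}$$

By the definition of $y^+$, there is $\mu\geqslant0$ such that

$$g=p-\frac\mu r(y^+-c)=p-\mu n-\frac\mu r(y^+-z).$$

In particular $\|g\|\leqslant\|p\|+2\mu$. Lemma 4 gives $\|y^+-z\|\leqslant5m^{5/2}$ and $r\geqslant m^4$. Using (10) and $m\geqslant16$, we get

$$\langle g,n-\zeta\rangle\leqslant\frac{m\|p\|}3-\mu+\frac\mu{12}+\frac{5\mu}{3\sqrt m}\leqslant\frac{m\|p\|}3-\frac\mu2.$$

Comparison with (11) yields

$$\frac{1+m^2\|p\|^2}4\leqslant\Big(\frac m3+\frac14\Big)\|p\|.$$

This is impossible, since the left side is positive and at least $m\|p\|/2$. □

**Proposition 2.** *There are at most $1+111m^3$ descent steps before success.*

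*Proof.* Number the descent steps $1,\dots,J$. Let $r_j$ and $f_j$ be the values of $r$ and $F(y)$ at the start of step $j$, and let $g_j$ be the gradient used. Put $\sigma_j=1+\|g_j\|\in[1,1+m]$.

Let $k\leqslant j$ and $h=r_j-r_k+1$. By (7), (8) and continuity, $F\geqslant f_k-1$ on $B(c,r_k)$. The point $x$ of step $j$ lies within distance $h$ of that ball and satisfies $F(x)\leqslant f_j+1$. Hence (4) gives

$$f_k-f_j\leqslant2+\|g_j\|h+h^2/2\leqslant\sigma_j(2+h^2/2).$$

On the other hand, Lemma 4 gives $\sigma_k+\dots+\sigma_{j-1}\leqslant8m^2(f_k-f_j)$.

Define $S_j=\sum_{k\leqslant j}\sigma_ke^{r_k}$. Since $(r_k)$ is non decreasing,

$$e^{-r_j}S_{j-1}=\int_0^\infty e^{-v}\sum_{\substack{k<j\\ r_j-r_k\leqslant v}}\sigma_k\,dv\leqslant8m^2\sigma_j\int_0^\infty e^{-v}\Big(2+\frac{(v+1)^2}2\Big)dv=36m^2\sigma_j.$$

It follows that $S_j\geqslant\big(1+\frac1{36m^2}\big)S_{j-1}$ and that $S_J\leqslant37m^2\sigma_Je^{r_J}$. By (8), $r_J-r_1\leqslant3m/2$. Therefore

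$$\frac{J-1}{37m^2}\leqslant\log\frac{S_J}{S_1}\leqslant\frac{3m}2+\log\big(37m^2(1+m)\big)\leqslant3m.\qquad\square$$

**Proof of point 3 of Theorem 1** An iteration uses at most two queries. By Propositions 1 and 2, the method succeeds within $O(m^3)$ queries on the event $\omega_i\leqslant m/2$. □

## 4 Optimality of the three rates

The framework of this section is classical. We take a maximum of staggered functions of orthogonal coordinates [11], smooth it by infimal convolution [7], rotate it at random [16], and add a radial piece to control distant queries [5].

The new ingredient is the choice of nonlinear profiles. Each profile is nearly flat at the level where its coordinate is discovered, and it steepens below that level. The steepening is slow enough for the smoothed maximum to have a convex power.

### 4.1 Construction

**Notations** Fix real numbers $q\geqslant1$ and $w\geqslant\max\{8,\sqrt q\}$. Put

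$$K=\min\{w,q/4\},\qquad N=\lfloor Kw^2/8\rfloor\geqslant2,\qquad\rho=17w\sqrt N.$$

For $1\leqslant i\leqslant N$ let $\ell_i=q-8i/w^2$, so that $\max\{3q/4,q-w\}\leqslant\ell_i\leqslant q$. For $\ell\geqslant0$ define

$$V(\ell)=\frac14\max\Big\{\frac\ell q,\ \min\{\ell,\ q-2w-\ell\}\Big\}\in\Big[\frac\ell{4q},\frac\ell4\Big],$$

$$a_0(\ell)=\int_0^\ell\frac{du}{\sqrt{V(u)}},\qquad a_i(\ell)=a_0(\ell)+w\Big(\frac\ell{\ell_i}\Big)^q\quad(1\leqslant i\leqslant N).$$

Each $a_i$ is an increasing bijection of $[0,\infty)$. It is $C^1$ and piecewise $C^2$ on $(0,\infty)$.

**Lemma 5.** *We have $a_0(q)\leqslant16w$. For $0\leqslant i\leqslant N$ and all but finitely many $\ell>0$,*

$$a_i''(\ell)\leqslant\nu(\ell)a_i'(\ell),\qquad\text{where }\nu(\ell):=\min\Big\{\frac{q-1}\ell,\frac1{4V(\ell)}\Big\}.$$

The computation is in the appendix. Let $\phi_i$ be the inverse of $a_i$, extended by zero on $(-\infty,0]$. Since $a_i'\geqslant V^{-1/2}$, the function $\phi_i$ is $C^1$ and

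$$0\leqslant\phi_i'\leqslant\sqrt{V(\phi_i)},\qquad\phi_i(s)\leqslant\phi_0(s)\leqslant s^2/16.\tag{12}$$

Lemma 5 gives $\phi_i''=-a_i''/(a_i')^3\geqslant-\nu V\geqslant-1/4$ on $(0,\infty)$, outside a finite set. Thus $s\mapsto\phi_i'(s)+s/4$ is non decreasing on $\mathbb R$.

Given orthonormal vectors $v_1,\dots,v_N$ in $\mathbb R^d$, define the convex 1-Lipschitz functions

$$h_0(y)=\|y\|-\rho,\qquad h_i(y)=\langle v_i,y\rangle+a_i(\ell_i)\quad(1\leqslant i\leqslant N).$$

Note that $0<a_i(\ell_i)\leqslant17w$. For nonempty $I\subset\{0,\dots,N\}$ put

$$G_I(y)=\max_{i\in I}\phi_i(h_i(y)),\qquad F_I(x)=\min_y\Big\{G_I(y)+\frac12\|x-y\|^2\Big\}.\tag{13}$$

**Proposition 3.** *If $\beta\geqslant3q-2$, then $F_I\in\mathcal F_\beta(1,\rho)$ and $\min F_I=0$. The minimizer $y$ in (13), called the proximal point, is unique, and*

$$\nabla F_I(x)=x-y=\sum_{i\in I}\lambda_i\nabla(\phi_i\circ h_i)(y).\tag{14}$$

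*Here the $\lambda_i$ are nonnegative, sum to one, and vanish unless $\phi_i(h_i(y))=G_I(y)$.*

*Proof.* We omit the index $I$.

*Smoothness.* Each $\phi_i\circ h_i$ is $C^1$; for $i=0$, note that it vanishes near the origin. We have $\phi_i(s')\geqslant\phi_i(s)+\phi_i'(s)(s'-s)-\frac18(s'-s)^2$ and $\phi_i'\geqslant0$. Since $h_i$ is convex and 1-Lipschitz, it follows that $\phi_i\circ h_i+\frac18\|\cdot\|^2$ is convex. Hence $G+\frac18\|\cdot\|^2$ is convex. This gives the existence and uniqueness of $y$, and the second equality in (14) is the optimality condition.

The function $F-\frac12\|\cdot\|^2$ is concave, as an infimum of affine functions. The function

$$F(x)+\frac16\|x\|^2=\min_y\Big\{G(y)+\frac18\|y\|^2+\frac1{24}\|3y-4x\|^2\Big\}$$

is convex. Thus $F$ has a 1-Lipschitz gradient. This gradient equals $x-y$, because $G(y)+\frac12\|\cdot-y\|^2$ touches $F$ from above at $x$.

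*Minimizer.* Both $G$ and $F$ are nonnegative. They vanish at $x^*=-\sum_{i=1}^Na_i(\ell_i)v_i$, whose norm is at most $\rho$.

*Convexity of $F^\beta$.* Fix $x$ with $F(x)>0$, and write $z=\nabla F(x)$, $y=x-z$, $\ell=G(y)$. By (12) and (14), $\|z\|^2\leqslant V(\ell)\leqslant\ell/4$. Hence $F(x)\leqslant9\ell/8$ and $\ell>0$. Put $\nu=\nu(\ell)$.

Let $z',y',\ell'$ be the same quantities at $x+\xi$, and let $s=\ell'-\ell$. As $\xi\to0$, both $s$ and $z'-z$ are $O(\|\xi\|)$. If $\lambda_i>0$, then $h_i(y)=a_i(\ell)$ and $h_i(y')\leqslant a_i(\ell')$. The convexity of $h_i$, Lemma 5 and the continuity of $\nu a_i'$ give

$$\langle\nabla h_i(y),y'-y\rangle\leqslant a_i(\ell')-a_i(\ell)\leqslant a_i'(\ell)\Big(s+\frac\nu2s^2\Big)+o(\|\xi\|^2).$$

Multiplying by $\lambda_i/a_i'(\ell)$ and summing, we obtain

$$\langle z,y'-y\rangle\leqslant s+\frac\nu2s^2+o(\|\xi\|^2).\tag{15}$$

We also have the identity

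$$F(x+\xi)-F(x)=s+\langle z,z'-z\rangle+\frac12\|z'-z\|^2.\tag{16}$$

It shows that $s=\langle z,\xi\rangle-\langle z,z'-z\rangle+O(\|\xi\|^2)$. Since $\nu\|z\|^2\leqslant1/4$, we deduce

$$\frac\nu2s^2\leqslant\nu\langle z,\xi\rangle^2+\frac14\|z'-z\|^2+o(\|\xi\|^2).$$

Combining this with (15), (16) and $\xi=(y'-y)+(z'-z)$ gives

$$F(x+\xi)-F(x)-\langle z,\xi\rangle\geqslant-\nu\langle z,\xi\rangle^2-o(\|\xi\|^2).$$

Let $f$ be the restriction of $F$ to a line. Almost everywhere on $\{f>0\}$ we have proved that

$$ff''\geqslant-2\nu f\,(f')^2\geqslant-\frac94(q-1)(f')^2\geqslant-(\beta-1)(f')^2.$$

As $f'$ is Lipschitz, $(f^\beta)'$ is non decreasing on each component of $\{f>0\}$. It is continuous and vanishes on $\{f=0\}$, so it is non decreasing on the whole line. □

### 4.2 Proof of point 4 of Theorem 1

For $i\geqslant1$ write $\psi_i(s)=\phi_i(s+a_i(\ell_i))$, so that $\phi_i(h_i(y))=\psi_i(\langle v_i,y\rangle)$. The next lemma, proved in the appendix, says that a coordinate which has not moved hides the later ones.

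**Lemma 6.** *Let $k\in I$, $k\geqslant1$. Suppose that $\langle v_k,x\rangle\geqslant-1/w$, and let $y$ be the proximal point of $x$ for $F_I$. Then*

1. *$G_I(y)>q/2$ and $\psi_k'(\langle v_k,y\rangle)\leqslant2/w$;*
2. *if $k<j\leqslant N$ and $\langle v_j,y\rangle<1/w$, then $\phi_j(h_j(y))<G_I(y)$.*

**Proposition 4.** *Let $d$ be large enough in terms of $q$ and $w$. For every method, there are $v_1,\dots,v_N$ such that, with probability at least $3/4$, its first $N$ queries to $F=F_{\{0,\dots,N\}}$ all satisfy $F>q/2$.*

*Proof.* Draw the orthonormal family uniformly, independently of the seed. Write $F_k$ and $G_k$ for the functions (13) with $I=\{0,\dots,k\}$. Consider a simulated run in which the $k$-th query $x_k$ is answered using $F_k$, and let $y_k$ be the corresponding proximal point. If the method stops, complete the run with queries at the origin.

Apart from the seed, $x_k$ depends only on $v_1,\dots,v_{k-1}$, and $y_k$ only on $v_1,\dots,v_k$. Put $\tau=1/(5\rho w)$ and consider the event

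$$|\langle v_k,x_k\rangle|\leqslant\tau\|x_k\|\quad(1\leqslant k\leqslant N),\qquad|\langle v_j,y_k\rangle|\leqslant\tau\|y_k\|\quad(1\leqslant k<j\leqslant N).$$

Given $v_1,\dots,v_k$, each later vector is uniform on the unit sphere of a subspace of dimension $d-k$. By Chebyshev's inequality, the event fails with probability at most $N^2/(\tau^2(d-N))$. This is at most $1/4$ for large $d$.

On this event we claim that $G_N(y_k)=G_k(y_k)>q/2$ for every $k$.

- Suppose that $\|y_k\|\leqslant4\rho$. Then all $h_i(y_k)\leqslant5\rho$, so (12) and (14) give $\|x_k-y_k\|\leqslant5\rho/8$. Hence $\langle v_k,x_k\rangle\geqslant-1/w$, and $\langle v_j,y_k\rangle<1/w$ for $j>k$. Lemma 6 proves the claim.
- Suppose that $\|y_k\|>4\rho$. For $j>k$ we have $h_j(y_k)\leqslant\|y_k\|/2+\rho\leqslant h_0(y_k)$, hence $\phi_j(h_j(y_k))\leqslant\phi_0(h_0(y_k))$. Moreover $G_k(y_k)\geqslant\phi_0(3\rho)\geqslant q$ by Lemma 5.

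Since $G_N\geqslant G_k$, the claim shows that $y_k$ is also the proximal point of $x_k$ for $F$. Thus $F$ and $F_k$ have the same value and gradient at $x_k$, and $F(x_k)>q/2$. By induction, the simulated run coincides with the true run on this event. Averaging over the family gives one fixed family with the required property. □

It remains to choose the parameters. Put $\kappa_0=73\cdot8^4$ and $c_1=1/(192\cdot73)$.

**Lemma 7.** *If $\beta\geqslant1$ and $\kappa\geqslant\kappa_0$, there are admissible $q,w$ such that*

$$3q-2\leqslant\beta,\qquad2\rho^2/q\leqslant\kappa,\qquad N\geqslant c_1\Phi(\beta,\kappa).$$

*Proof.* Let $k=\kappa/73\geqslant8^4$, and take

$$q=\min\Big\{\frac{\beta+2}3,\ k^{2/3}\Big\},\qquad w=\max\big\{(qk)^{1/5},\ k^{1/4}\big\}.$$

Then $q\geqslant1$ and $w\geqslant8$. Also $w\geqslant\sqrt q$, because $k\geqslant q^{3/2}$. Next,

$$\frac{2\rho^2}q\leqslant\frac{73Kw^4}q\leqslant73\min\Big\{\frac{w^5}q,\ w^4\Big\}.$$

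The last minimum is at least $k$ and may exceed it, so we now reduce $w$ as far as the size of $K$ requires. Replace $w$ by the solution of

$$\min\{w^5/q,\ w^4\}=k.$$

Both terms increase with $w$, and they reach $k$ at $(qk)^{1/5}$ and $k^{1/4}$ respectively. The solution is therefore the larger of these two numbers, which is the value already chosen. No reduction is needed: the minimum equals $k$, and $2\rho^2/q\leqslant\kappa$. Finally,

$$N\geqslant\frac{Kw^2}{16}\geqslant\frac1{64}\min\big\{(qk)^{3/5},\ q\sqrt k\big\}.$$

If $q=k^{2/3}$, this minimum equals $k$. Otherwise $q\geqslant\beta/3$. In both cases it is at least $\Phi(\beta,k)/3\geqslant\Phi(\beta,\kappa)/(3\cdot73)$. □

**Proof of point 4 of Theorem 1** If $\kappa<\kappa_0$, then $\mathcal N\geqslant1\geqslant\Phi/\kappa_0$. Otherwise choose $q,w$ by Lemma 7, and rescale so that $L=1$ and $\varepsilon=q/2$. Then $R^2=\kappa q/2\geqslant\rho^2$. Propositions 3 and 4 give $\mathcal N(\beta,\kappa)>N\geqslant c_1\Phi(\beta,\kappa)$. □

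## 5 The ODE with an arbitrary friction

We return to continuous time and consider

$$\ddot x(t)+\gamma(t)\dot x(t)+\nabla F(x(t))=0,\qquad x(0)=\dot x(0)=0,\tag{17}$$

where $\gamma:(0,\infty)\to[0,\infty)$ is continuous. Solutions are $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$. This includes (1) for every $b>0$.

**Theorem 2.** *Let $\beta\geqslant1$ and $\kappa=LR^2/\varepsilon\geqslant\kappa_0$. There is $F\in\mathcal F_\beta(L,R)$ such that, for every such $\gamma$, every solution of (17) satisfies*

$$W(x(t))>\varepsilon\qquad\text{for }0\leqslant t\leqslant c_1\Phi(\beta,\kappa)/\sqrt L.$$

*In particular, for each $t\geqslant\beta^3/\sqrt L$ there is $F\in\mathcal F_\beta(L,R)$, independent of $\gamma$, such that*

$$W(x(t))>c_1^2\,\frac{\beta^2R^2}{t^2}.$$

For these times, the bound (2) is thus optimal among all nonnegative frictions, up to an absolute constant.

**Proof of Theorem 2** Choose $q,w$ by Lemma 7. Rescale space and time so that $L=1$ and $\varepsilon=q/2$, and take $F=F_{\{1,\dots,N\}}$ on $\mathbb R^N$. Put

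$$s_j(t)=\langle v_j,x(t)\rangle,\qquad f_j(t)=\langle v_j,\nabla F(x(t))\rangle.$$

By (14), $f_j\geqslant0$. For $0<t_1<t$ we have

$$\dot s_j(t)=e^{-\int_{t_1}^t\gamma}\,\dot s_j(t_1)-\int_{t_1}^te^{-\int_u^t\gamma}f_j(u)\,du.$$

Letting $t_1\to0$ gives

$$0\leqslant-\dot s_j(t)\leqslant\int_0^tf_j(u)\,du.\tag{18}$$

In particular the coordinates $s_j-f_j$ of the proximal point are nonpositive. Whenever $s_k\geqslant-1/w$, Lemma 6 and (14) therefore give

$$F(x)>q/2,\qquad f_k\leqslant2/w,\qquad f_j=0\quad(j>k).$$

We prove by induction that $s_k\geqslant-1/w$ on $[0,k]$. The function $f_k$ vanishes on $(0,k-1)$: this is vacuous for $k=1$, and follows from the induction hypothesis otherwise. Until $s_k$ first reaches $-1/w$, (18) gives $s_k(t)\geqslant-(t-k+1)_+^2/w$. That value is therefore not reached before time $k$.

Taking $k=N$ gives $F(x(t))>q/2$ on $[0,N]$, which proves the first claim.

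For the second claim, choose $\varepsilon$ so that $c_1\beta\sqrt\kappa=t\sqrt L$. Then $\kappa\geqslant\beta^4/c_1^2\geqslant\max\{\beta^4,\kappa_0\}$. Hence $\Phi(\beta,\kappa)=\beta\sqrt\kappa$, and the first claim applies with $\varepsilon=c_1^2\beta^2R^2/t^2$. □

## A Proofs of lemmas

### A.1 Lemma used in Section 3

**Proof of Lemma 4** We maintain the four properties

$$F(y)\leqslant F(\bar x),\qquad z\in H(\bar x),\qquad\|y-c\|\leqslant r+1,\qquad\{F\leqslant F(y)-1\}\subset H(z).$$

They hold initially, because $\{F\leqslant F(\bar x)\}\subset H(\bar x)$ by Lemma 1. Suppose that they hold at the start of an iteration.

Since $W(y)>\beta\geqslant1$, we have $x^*\in H(z)$. With $z\in H(\bar x)$, (6) and (7) give the bounds on $r$ in (8).

The half-space $H(\bar x)$ is stable under dilations of centre $c$ and ratio at least one, so it contains $z+n$. Hence $y$, $z$, $z+n$ and $x$ all lie in $H(\bar x)\cap B(c,r+1)$. By (7), every point $x'$ of this set satisfies

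$$\|x'-\bar x\|^2\leqslant(r+1)^2-m^8\leqslant3m^5+2r+1\leqslant4m^5.$$

This gives the first two bounds of (9). The third follows from (4) and (6).

If $\delta\leqslant1$, then $\|g\|^2\leqslant m^2/4+2\leqslant m^2$, and so $T\leqslant1/4$. Since $x\in B(c,r+1)$, the projection inequality gives $\langle g,p\rangle\geqslant\|p\|^2$. In particular $\|p\|\leqslant\|g\|$.

In a descent step, (4) now yields $F(y^+)\leqslant F(x)-\|p\|^2/2\leqslant F(y)-T$. The four properties are preserved.

In a cutting step, either $\delta>1$ or $\delta>-T\geqslant-1/4$. If $F(x')\leqslant F(y)-1$, then (5) gives $\langle g,x-x'\rangle\geqslant1-e^{-3/4}\geqslant1/2$. Thus $P$ contains the nonempty set $\{F\leqslant F(y)-1\}$, and $z^+$ is defined. The projection inequality gives $P\subset H(z^+)$. Finally $z^+\in H(\bar x)\cap H(z)$, so $r$ does not decrease and the four properties are preserved. □

### A.2 Lemmas used in Section 4

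**Proof of Lemma 5** Let $\ell^*=\max\{q-2w,0\}$. On $(0,\ell^*)$ we have $V^{-1/2}\leqslant2\ell^{-1/2}+2(\ell^*-\ell)^{-1/2}$. On $(\ell^*,q)$ we have $V^{-1/2}=2\sqrt{q/\ell}$. Hence

$$a_0(q)\leqslant8\sqrt{\ell^*}+4\big(q-\sqrt{q\ell^*}\big)\leqslant8\sqrt q+4(q-\ell^*)\leqslant16w.$$

Write $b_i=a_i-a_0$. Outside the break points of $V$,

$$b_i''=\frac{q-1}\ell b_i',\qquad a_0''=-\frac{V'}{2V}a_0'.$$

If $q\leqslant2w$, then $V=\ell/(4q)$ everywhere. In that case $\nu=(q-1)/\ell$ and $a_0''<0$, which proves the inequality.

Suppose now that $q>2w\geqslant16$. Since $V'\geqslant-1/4$,

$$a_0''\leqslant\frac{a_0'}{8V}\leqslant\frac q{2\ell}a_0'\leqslant\frac{q-1}\ell a_0'.$$

Thus $a_i''\leqslant\frac{q-1}\ell a_i'$ for every $i$. This settles the case $i=0$ and all points where $V=\ell/(4q)$.

At the remaining points, $s:=q-2w-\ell$ is positive, $V\leqslant s/4$, and $\ell_i-\ell\geqslant w+s$. Therefore

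$$b_i''=\frac{wq(q-1)}{\ell_i^2}\Big(\frac\ell{\ell_i}\Big)^{q-2}\leqslant2w\exp\Big(-\frac{(q-2)(\ell_i-\ell)}{\ell_i}\Big)\leqslant2we^{-(w+s)/2}.$$

Since $w\geqslant8$, we obtain

$$8V^{3/2}b_i''\leqslant\big(s^{3/2}e^{-s/2}\big)\big(2we^{-w/2}\big)\leqslant1.2\times0.3<1.$$

Hence $b_i''\leqslant a_0'/(8V)$, and $a_i''\leqslant a_0'/(4V)\leqslant a_i'/(4V)$. □

**Proof of Lemma 6** For $i\geqslant1$ and $\ell\geqslant\ell_i-8/w^2$, Bernoulli's inequality gives

$$a_i'(\ell)\geqslant\frac{wq}{\ell_i}\Big(\frac\ell{\ell_i}\Big)^{q-1}\geqslant w\Big(1-\frac8{w^2\ell_i}\Big)^q\geqslant w\Big(1-\frac{32}{3w^2}\Big)\geqslant\frac w2.$$

Consequently $0\leqslant\psi_i'\leqslant2/w$ on $[-4/w,\infty)$. Note also that $\psi_i(0)=\ell_i$.

Let $s=\langle v_k,y\rangle$. By (14),

$$\langle v_k,x\rangle=(1+\mu)s+\lambda_k\psi_k'(s),$$

where $\mu\geqslant0$ comes from the radial piece. The map $s\mapsto s+\psi_k'(s)$ is strictly increasing. If $s<-3/w$, we would therefore have

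$$\langle v_k,x\rangle\leqslant s+\psi_k'(s)<-\frac3w+\frac2w,$$

contrary to the hypothesis. Hence $s\geqslant-3/w$. It follows that $\psi_k'(s)\leqslant2/w$ and

$$G_I(y)\geqslant\psi_k(s)\geqslant\ell_k-\frac6{w^2}>\frac q2.$$

Finally, if $j>k$ and $\langle v_j,y\rangle<1/w$, then

$$\psi_j(\langle v_j,y\rangle)<\ell_j+\frac2{w^2}\leqslant\ell_k-\frac6{w^2}\leqslant G_I(y).\qquad\square$$
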